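# Limits of Spectral Policy Improvement Bounds for MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai and Gluzman bound the penalty coefficient of trust-region policy optimization by a sum over all non-unit eigenvalues of the transition matrix. This sum grows with the number of states even when few eigenvalues are distinct. We determine how far the bound can be improved by counting each eigenvalue only as often as it occurs in the minimal polynomial. If the reduced sum is at most $K$ and $H=1/(1-\gamma)$, the best possible coefficient is $\min\{H,\sqrt{HK},K^2\}^{1+o(1)}$. For long-run average rewards, the reduced sum must therefore be squared. The lower bound comes from a diagonalizable Markov chain on $n$ states that is as sensitive as a cycle but has only $n^{1/2+o(1)}$ distinct eigenvalues.

## 1. Introduction

Kakade and Langford (2002), Schulman et al. (2015) and Achiam et al. (2017) bound the gain of a policy update in a Markov decision process (MDP) from below by a surrogate objective minus a penalty. The coefficient of the penalty is the horizon $H=1/(1-\gamma)$. Zhang and Ross (2021) obtain an average-reward bound with Kemeny's constant as the coefficient. Dai and Gluzman (2021) cover both criteria with one ergodicity coefficient. Using an inequality of Seneta (1993), they bound it by $\sum 1/(1-\gamma\lambda)$, where $\lambda$ runs over the non-unit eigenvalues of the new policy's transition matrix.

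Every term of this sum has real part at least $1/2$. The spectral bound thus improves on $H$ only if there are fewer than $2H+1$ states. In low-rank MDPs, and in systems with many identical components, almost all of the terms are repetitions. It is natural to ask whether the repetitions can be removed.

Resolvent estimates for power-bounded matrices suggest that they can. The estimates of Davies and Simon (2006) and Zarouf (2009) were developed and applied to Markov chains by Szehr and Wolf (2013) and Szehr (2014). They give a coefficient of order $k^{3/2}/\Delta$, where $k$ is the degree of the minimal polynomial and $\Delta$ is the distance from $1$ to the other eigenvalues. They do not say whether the reduced sum controls the penalty, because an eigenvalue near the unit circle can make $\Delta$ tiny while contributing little to the sum.

We show that the bound with the repetitions removed is false by a polynomial factor, and we find the correct exponent for every discount factor. The lower bound rests on a recursive construction. At each scale we perturb a delay line so that most of its modes do not affect its output. These modes can then be repeated without enlarging the minimal polynomial. The matching upper bound rests on the fact that a slowly rotating mode of a Markov chain has many harmonics, which the minimal polynomial must account for. Our two bounds agree in the exponent, and a subpolynomial gap remains between them.

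## 2. Preliminaries

We consider finite unichain MDPs $(\mathcal X,\mathcal A,P,r,\mu)$ with $n=|\mathcal X|\ge2$ states. A stationary policy $\pi$ has transition matrix $P^\pi$. We write $\mathbf 1$ for the vector of ones and $\mathbf 1_x$ for the indicator of state $x$. The letter $C$ denotes absolute constants. We allow $\gamma\in(0,1]$, with $H=\infty$ when $\gamma=1$.

### 2.1. Discounted returns and average rewards

Let $d^\pi_\gamma$ be the probability vector that solves
$$d^\pi_\gamma=(1-\gamma)\mu+\gamma (P^\pi)^\top d^\pi_\gamma. \tag{1}$$
The performance of $\pi$ is $\eta^\pi_\gamma=\mathbb E_{x\sim d^\pi_\gamma,\,a\sim\pi}[r(x,a)]$, and $A^\pi_\gamma$ is its advantage function. For $\gamma=1$ these are the average reward and the relative advantage function. Given a second policy $\tilde\pi$, we put
$$L=\mathbb E_{x\sim d^\pi_\gamma,\,a\sim\tilde\pi}[A^\pi_\gamma(x,a)],\qquad \epsilon=\max_x\big|\mathbb E_{a\sim\tilde\pi}[A^\pi_\gamma(x,a)]\big|,$$
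$$\overline{\mathrm{TV}}=\mathbb E_{x\sim d^\pi_\gamma}\Big[\tfrac12\sum_a|\tilde\pi(a|x)-\pi(a|x)|\Big].$$

### 2.2. The reduced Kemeny constant

Let $P$ be a unichain transition matrix. The space $Z=\{z\in\mathbb R^n:z^\top\mathbf 1=0\}$ is invariant under $P^\top$, and $I-\gamma P^\top$ is invertible on it. We define
$$\tau(P,\gamma)=\max\{\|(I-\gamma P^\top)^{-1}z\|_1: z\in Z,\ \|z\|_1=1\}.$$
This is the ergodicity coefficient $\tau_1[D_\gamma]$ of Dai and Gluzman (2021). The Neumann series gives $\tau(P,\gamma)\le H$.

Write the minimal polynomial of $P$ as $(z-1)\prod_{i=1}^k(z-\lambda_i)$. The product is the minimal polynomial of $P^\top$ on $Z$. We define the *reduced Kemeny constant*
$$\kappa(P,\gamma)=\sum_{i=1}^k\frac1{1-\gamma\lambda_i}.$$
For a diagonalizable matrix, this is the sum over distinct non-unit eigenvalues. The roots are closed under conjugation, so taking real parts gives
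$$2\kappa(P,\gamma)=k+\sum_{i=1}^k\frac{1-|\gamma\lambda_i|^2}{|1-\gamma\lambda_i|^2}. \tag{2}$$
In particular, $k\le2\kappa(P,\gamma)$.

## 3. Optimal Spectral Policy Improvement Bounds

Our starting point is Theorem 1 and Corollary 1 of Dai and Gluzman (2021).

**Lemma 1.** *For any policies $\pi,\tilde\pi$, the inequality*
$$\eta^{\tilde\pi}_\gamma-\eta^\pi_\gamma\ \ge\ L-2\gamma\,\epsilon\,\Lambda\,\overline{\mathrm{TV}} \tag{3}$$
*holds with $\Lambda=\tau(P^{\tilde\pi},\gamma)$.*

For $K\ge1$, let $\Lambda^*(K,\gamma)$ be the smallest $\Lambda$ for which (3) holds in every MDP, for all pairs of policies with $\kappa(P^\pi,\gamma)\le K$ and $\kappa(P^{\tilde\pi},\gamma)\le K$. If repetitions could simply be removed from the spectral bound, we would have $\Lambda^*\le K$.

The next lemma turns a sensitive chain into a hard MDP. It is a counterpart, for policies, of the optimality of $\tau$ among condition numbers (Kirkland et al., 2008).

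**Lemma 2.** *If $P$ has positive entries and $\kappa(P,\gamma)\le K$, then $\Lambda^*(K,\gamma)\ge\tau(P,\gamma)/2$.*

**Proof of Lemma 2.** The extreme points of the unit ball of $Z$ are the vectors $(\mathbf 1_v-\mathbf 1_u)/2$. Hence there are states $u,v$ for which $w=(I-\gamma P^\top)^{-1}(\mathbf 1_v-\mathbf 1_u)$ has $\|w\|_1=2\tau(P,\gamma)$. Put $m_u=(\mathbf 1_u+\mathbf 1/n)/2$, define $m_v$ likewise, and fix $0<\delta<\min_{x,y}P(x,y)$.

The MDP has actions $a_u,a_v,a_0$. Their next-state distributions at $x$ are $m_u$, $m_v$ and $(P(x,\cdot)-\delta m_v)/(1-\delta)$, all of which are positive. We set $r(x,a_v)=-\operatorname{sign}w(x)$, and all other rewards are zero. In every state, $\pi$ plays $a_u$ with probability $\delta$, and $\tilde\pi$ plays $a_v$ with probability $\delta$. Otherwise both play $a_0$.

Then $P^{\tilde\pi}=P$ and $P^\pi=P-\frac\delta2\mathbf 1(\mathbf 1_v-\mathbf 1_u)^\top$. Their transposes agree on $Z$, so they have the same $\kappa$. Policy $\pi$ earns nothing, so $A^\pi_\gamma=r$ and $\epsilon=\overline{\mathrm{TV}}=\delta$. Subtracting the two equations (1) gives $d^{\tilde\pi}_\gamma-d^\pi_\gamma=\gamma\delta w/2$. Therefore
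$$\eta^{\tilde\pi}_\gamma-\eta^\pi_\gamma-L=\delta\sum_x\big(d^{\tilde\pi}_\gamma-d^\pi_\gamma\big)(x)\,r(x,a_v)=-\gamma\delta^2\tau(P,\gamma).\qquad\blacksquare$$

Our main result determines $\Lambda^*$ up to a subpolynomial factor.

**Theorem 1.** *Let $\Phi=\min\{H,\sqrt{HK},K^2\}$. For every $\nu\in(0,1)$ there is $c_\nu>0$ such that, for all $K\ge1$ and $\gamma\in(0,1]$,*
$$c_\nu\,\Phi^{1-\nu}\ \le\ \Lambda^*(K,\gamma)\ \le\ C\,\Phi\log(3\Phi).$$

It follows from two statements about Markov chains, which we prove in Sections 4 and 5.

**Theorem 2.** *Fix an integer $J\ge2$. For every sufficiently large integer $m$ there is a positive, diagonalizable transition matrix $P$ on $n=m^{2J}$ states, with at most $n^{1/2+1/J}$ distinct eigenvalues, such that whenever $H\ge n$,*
$$\kappa(P,\gamma)\le n^{1/2+1/J}+n^2/H,\qquad \tau(P,\gamma)\ge n/8.$$

**Theorem 3.** *For every unichain $P$ and $\gamma\in(0,1]$, with $\kappa=\kappa(P,\gamma)$,*
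$$\tau(P,\gamma)\le C\min\{\sqrt{H\kappa},\,k\kappa\}\log(k+1).$$

**Proof of Theorem 1.** We start with the upper bound, for which Lemma 1 reduces the task to bounding $\tau$. If $K\ge H$, then $\Phi=H\ge\tau$. If $K<H$, then $K\le\Phi$, and we apply Theorem 3 with $k\le2K$.

For the lower bound, take $J=\lceil2/\nu\rceil$ and $x=(\Phi/4)^{1-\nu}$. If $\Phi$ exceeds a constant depending on $\nu$, Theorem 2 provides a chain with $x/2\le n\le x$. Then
$$n\le H,\qquad n^2/H\le K/16,\qquad n^{1/2+1/J}\le(\Phi/4)^{1/2}\le K/2.$$
Thus $\kappa\le K$, and Lemma 2 gives $\Lambda^*\ge x/32$. For the remaining bounded values of $\Phi$, use the two-state chain with all entries $1/2$, which has $\kappa=\tau=1$. $\blacksquare$

**Corollary 1.** *For long-run average rewards, $\Lambda^*(K,1)=K^{2+o(1)}$ as $K\to\infty$.*

In Lemma 2 the distance between the policies is the same in every state, and $\max|A^\pi_\gamma|=1$. The lower bound therefore also applies to penalties proportional to $\max|A^\pi_\gamma|\cdot(\max_x\mathrm{TV})^2$, the form used by Schulman et al. (2015).

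## 4. A Nearly Cyclic Chain with Few Eigenvalues

No policies appear in this section or the next, and $\pi$ denotes the usual constant.

The deterministic $n$-cycle minimizes Kemeny's constant (Hunter, 2006). For $\gamma=1$ it makes the sum on the right of (2) vanish, so its only cost is $k=n-1$. We will reduce $k$ to about $\sqrt n$ while keeping that sum of order $\sqrt n$.

In this section $\|\cdot\|$ is the maximum norm of a vector or the maximum absolute row sum of a matrix, and $b$ is the first coordinate vector. The *distance* between matrix–vector pairs $(M,c)$ and $(\tilde M,\tilde c)$ is $\|\tilde M-M\|+\|\tilde c-c\|$.

A *line* of length $N$ and integer slack $s\in[0,N)$ is a pair $(M,c)$, with $M$ a nonnegative strictly upper triangular $N\times N$ matrix and $c$ a nonnegative vector, such that:

- all entries of $S=\sum_{t\ge0}M^t$ and of $Sc$ are at most $1$;
- $f_t=b^\top M^{t-1}c$, $t\ge1$, is the distribution of a random variable $T$ with $N-s\le T\le N$.

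In particular, $\|M^t\|\le N$ and $\|M^tc\|\le1$. The directed path, with $c$ the last coordinate vector, is a line with slack $0$. Two operations produce new lines.

*Concatenation.* Place $m$ copies of $M$ on the block diagonal and $cb^\top$ on the block superdiagonal, and take $(0,\dots,0,c)$ as the new vector. Since $b^\top Sc=1$, the nonzero blocks of the new $S$ are $S$ and $Scb^\top S$, and every block of the new $Sc$ is $Sc$. The new $T$ is a sum of $m$ independent copies of the old one. We obtain a line of length $mN$ and slack $ms$. Applied to arbitrary pairs, this operation at most doubles distances.

*Smoothing.* Let $g$ be a distribution on $\{0,\dots,w\}$ with $s+w<N$, and replace $c$ by $c'=\sum_tg_tM^tc$. Then $Sc'\le Sc$, and $T$ decreases by an independent sample from $g$. We obtain a line with slack $s+w$.

The next lemma shows that, after smoothing and a tiny perturbation, the vector lies in a small invariant subspace. Approximating a delay by an exponentially weighted nonnegative trigonometric polynomial is an idea from the theory of concentrated matrix-exponential distributions (Horváth et al., 2016). We need a version that can be iterated.

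**Lemma 3.** *Let $(M,c)$ be a line of length $N$ and slack $s$. Let $a$ and $\rho\ge4$ be integers with $2^a\ge N^4$, $a\ge1$ and $200a\rho(s+1)\le N$. Let $(\tilde M,\tilde c)$ be a real pair within distance $2^{-8a}$ of $(M,c)$, and let $U$ be an $\tilde M$-invariant subspace containing $\tilde c$.*

*Then there are a line $(M,c')$ with slack at most $s+3N/\rho$, a real pair $(\hat M,\hat c)$ within distance $2^{-a}/4$ of it, and an $\hat M$-invariant subspace $V$, such that*
$$\operatorname{range}(\hat M-\tilde M)\subseteq U,\qquad \hat c\in V\subseteq U,\qquad \dim V\le8a\rho+1.$$

**Proof of Lemma 3.** Let $\mathcal T$ be the space of real trigonometric polynomials of period $N$ and degree at most $4a\rho$, with the supremum norm on $\mathbb R$. Put $\beta=2^{6a/N}$. For $p\in\mathcal T$ define
$$v(p)=\sum_{t=0}^{N-1}\beta^tp(t)M^tc,\qquad \tilde v(p)=\sum_{t=0}^{N-1}\beta^tp(t)\tilde M^t\tilde c.$$
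We take $V=\tilde v(\mathcal T)\subseteq U$.

*Step 1: recovering $p$ from $v(p)$.* Let $Y=N-T\in[0,s]$, and define $W:\mathcal T\to\mathcal T$ by $Wp(t)=\mathbb E[\beta^{-Y}p(t-Y)]$. Bernstein's inequality gives $\|p'\|\le(8\pi a\rho/N)\|p\|$, so
$$(s+1)\|p'\|\le0.13\|p\|. \tag{4}$$
Also $1-\beta^{-s}\le0.03$. Hence $\|I-W\|\le1/4$.

For an integer $t\in[s,N-1]$,
$$b^\top M^{N-1-t}v(p)=\sum_{i=0}^{N-1}\beta^ip(i)f_{N-t+i}=\beta^t\,Wp(t),$$
and therefore
$$|Wp(t)|\le N\beta^{-t}\|v(p)\|. \tag{5}$$
Modulo $N$, every real number is within $s+1$ of such an integer. Applying (4) to $Wp$ gives $\|Wp\|\le\frac43N\|v(p)\|$, so
$$\|p\|\le2N\|v(p)\|. \tag{6}$$

Now write $p=\sum_{i<a}(I-W)^iWp+(I-W)^ap$ and evaluate at $N-1$. The $i$th term of the sum combines values of $Wp$ at integers in $[N-1-is,N-1]\subseteq[N/2,N-1]$, with coefficients of total absolute value at most $2^i$. By (5), each of these values is at most $N2^{-3a}\|v(p)\|$ in modulus. Bounding the last term by (6), we obtain
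$$|p(-1)|=|p(N-1)|\le3N4^{-a}\|v(p)\|. \tag{7}$$

*Step 2: making $V$ invariant.* Put $\delta=2^{-8a}$. The identity
$$\tilde M^t-M^t=\sum_{i<t}\tilde M^i(\tilde M-M)M^{t-1-i}$$
gives $\|\tilde M^t\|\le2N$ for $t\le N$ by induction. It then gives $\|\tilde M^t\tilde c-M^tc\|\le4N^2\delta$ for $t\le N$. In particular, $\|\tilde M^N\tilde c\|\le4N^2\delta$ and
$$\|\tilde v(p)-v(p)\|\le4N^34^{-a}\|p\|. \tag{8}$$
By (6), the right side of (8) is at most $\|v(p)\|/2$. Thus $\tilde v$ is injective, and (7) yields $|p(-1)|\le6N4^{-a}\|\tilde v(p)\|$. By the Hahn–Banach theorem there is a vector $\phi$ with
$$\|\phi\|_1\le6N4^{-a},\qquad \phi^\top\tilde v(p)=p(-1)\quad\text{for all }p\in\mathcal T.$$

Shifting the summation index and using periodicity, we get
$$\tilde M\tilde v(p)=\beta^{-1}\tilde v\big(p(\cdot-1)\big)-p(-1)\,y,\qquad y:=\beta^{-1}\tilde c-\beta^{N-1}\tilde M^N\tilde c.$$
Here $y\in U$ and $\|y\|\le2$. The matrix $\hat M=\tilde M+y\phi^\top$ therefore leaves $V$ invariant, and $\|\hat M-M\|\le\delta+12N4^{-a}$.

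*Step 3: choosing the vector.* Let $h=\lceil N/\rho\rceil$ and
$$p_*(t)=\left(\frac{\sin(\pi\rho(t-h)/N)}{\rho\sin(\pi(t-h)/N)}\right)^{8a}.$$
This is the $4a$th power of a normalized Fejér kernel of degree $\rho-1$. So $p_*\in\mathcal T$ and $0\le p_*\le1=p_*(h)$. For $2h\le t\le N$ the denominator is at least $2$, and hence $p_*(t)\le2^{-8a}$.

Put $\alpha=\sum_{0\le t<2h}\beta^tp_*(t)\ge1$. Let $c'$ be the smoothing of $c$ by $g_t=\beta^tp_*(t)/\alpha$, $0\le t<2h$. This increases the slack by $2h-1\le3N/\rho$, which keeps it below $N$. Set $\hat c=\tilde v(p_*)/\alpha\in V$.

Since $\|Sc\|\le1$, the terms with $t\ge2h$ give $\|v(p_*)/\alpha-c'\|\le2^{6a-8a}=4^{-a}$. Together with (8), this bounds the total distance by
$$\delta+(12N+4N^3+1)4^{-a}\le2^{-a}/4,$$
where we used $N\ge800$ and $2^a\ge N^4$. $\blacksquare$

We now alternate concatenation with Lemma 3, and then close the line into a loop.

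**Lemma 4.** *Fix $J\ge2$. For all large $m$ there is a positive, diagonalizable transition matrix $P$ on $n=m^{2J}$ states, with at most $m^{J+2}$ distinct eigenvalues, such that*
$$\psi(z):=\frac{\det(I-zP)}{1-z}=\sum_{t=0}^{n-1}\psi_tz^t\quad\text{satisfies}\quad\sum_{t=0}^{n-1}|\psi_t-1|\le5\sqrt n.$$

**Proof of Lemma 4.** Let $\Theta=\lceil\log_2n\rceil^2$ and $D=m^J\Theta^J$. For $0\le j\le J$, put
$$N_j=m^{J+j},\qquad \rho_j=m^J\Theta^{J-j},\qquad a_j=8^{J-j}\lceil10\log_2n\rceil.$$

*Step 1: the recursion.* For each $j$ we construct:

1. a line $(M_j,c_j)$ of length $N_j$ and slack at most $4N_j/\rho_j$;
2. a real pair $(\tilde M_j,\tilde c_j)$ within distance $2^{-a_j}/2$ of it;
3. an $\tilde M_j$-invariant subspace $V_j\ni\tilde c_j$ of dimension at most $D$;
4. a polynomial $q_j$ with simple roots and degree at most $jmD$ that annihilates the operator induced by $\tilde M_j$ on $\mathbb R^{N_j}/V_j$.

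For $j=0$, take the directed path without perturbation, $V_0=\mathbb R^{N_0}$ and $q_0=1$.

For $j\ge1$, concatenate $m$ copies of each of the two pairs at level $j-1$. The results are within distance $2^{-a_{j-1}}=2^{-8a_j}$. Let $U$ be the direct sum of $m$ copies of $V_{j-1}$. The off-diagonal blocks $\tilde c_{j-1}b^\top$ have range in $V_{j-1}$. Hence $U$ is invariant, and the operator induced on $\mathbb R^{N_j}/U$ is a direct sum of $m$ copies of the previous quotient operator. It is still annihilated by $q_{j-1}$.

The concatenated line has slack $s\le4N_j/(\Theta\rho_j)$. Since $a_j=O(\log m)$ for fixed $J$,
$$\frac{a_j\rho_j(s+1)}{N_j}\le\frac{4a_j}\Theta+\frac{a_j\Theta^J}m\longrightarrow0.$$
So Lemma 3 applies for large $m$. It gives slack at most $s+3N_j/\rho_j\le4N_j/\rho_j$ and a subspace $V_j$ of dimension at most $8a_j\rho_j+1\le D$. It does not change the operator on $\mathbb R^{N_j}/U$.

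Operators whose eigenvalues are simple and avoid a given finite set are dense. We may therefore add a matrix of norm at most $2^{-a_j}/4$, vanishing on $V_j$ and with range in $U$, so that the eigenvalues on $U/V_j$ are simple and are not roots of $q_{j-1}$. Let $q_j$ be $q_{j-1}$ times the characteristic polynomial on $U/V_j$. As $\dim U\le mD$, properties 1–4 hold.

*Step 2: closing the loop.* We drop the index $J$ and set
$$Q=M+cb^\top,\qquad G_0=\tilde M+\tilde cb^\top+2n^{-10}\mathbf 1\mathbf 1^\top.$$
By property 2, $G_0$ is positive. The subspace $U=V+\operatorname{span}\{\tilde M^t\mathbf 1:t\ge0\}$ is $\tilde M$-invariant, has dimension at most $D+\deg q$, and contains $\tilde c$ and $\mathbf 1$. So it is $G_0$-invariant, and $q$ annihilates the operator induced by $G_0$ on $\mathbb R^n/U$.

A further arbitrarily small perturbation with range in $U$ makes the eigenvalues on $U$ simple and different from the roots of $q$. We obtain a positive matrix $G$ with $\|G-Q\|=O(n^{-9})$. It is annihilated by a polynomial with simple roots and degree at most $(2Jm+1)D\le m^{J+2}$.

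Let $\theta$ be the Perron root of $G$ and $u$ a positive right Perron vector. Then
$$P(x,y)=\frac{G(x,y)\,u(y)}{\theta\,u(x)}$$
is positive, stochastic and similar to $G/\theta$. It is therefore diagonalizable, with at most $m^{J+2}$ distinct eigenvalues.

*Step 3: the characteristic polynomial.* The final line has $n-4\sqrt n\le T\le n$. Since $M$ is nilpotent, $\det(I-zQ)=1-F(z)$, where $F(z)=\mathbb E[z^T]$.

On the circle $|z|=1-1/n$ we have $|F(z)|\le1/2$, and the entries of $(I-zM)^{-1}$ and $(I-zM)^{-1}c$ have modulus at most $1$. The Sherman–Morrison formula gives $\|(I-zQ)^{-1}\|\le3n$ there. Thus
$$\det(I-zG)=(1-F(z))\det(I-X),\qquad \|X\|=O(n^{-8}),$$
and $\det(I-X)=1+O(n^{-7})$. By Cauchy's estimates, each coefficient of $\det(I-zG)$ is within $O(n^{-7})$ of the corresponding coefficient of $1-F(z)$.

The two polynomials then differ by $O(n^{-6})$ on $[0,1+1/n]$. On this interval $1-F(z)$ has the sign of $1-z$ and modulus at least $|1-z|$. As $1/\theta$ is the smallest positive zero of $\det(I-zG)$, we get $\theta=1+O(n^{-6})$.

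The coefficients of $\det(I-zP)=\det(I-zG/\theta)$ are therefore within $O(n^{-5})$ of those of $1-F(z)$. Taking partial sums gives $\psi_t=\mathbb P(T>t)+O(n^{-4})$. Hence
$$\sum_t|\psi_t-1|\le n-\mathbb E[T]+O(n^{-3})\le5\sqrt n.\qquad\blacksquare$$

**Proof of Theorem 2.** Take $P$ from Lemma 4 and let $H\ge n$. For large $n$,
$$\xi:=\sum_{t=0}^{n-1}|\psi_t\gamma^t-1|\le5\sqrt n+\frac{n^2}{2H}\le\frac{3n}4,$$
so $\psi(\gamma)\ge n/4$. We have $\psi(z)=\prod(1-\lambda z)$, where $\lambda$ runs over all $n-1$ non-unit eigenvalues. Since $\sum_t(n-1-2t)=0$,
$$\sum_\lambda\frac{1-|\gamma\lambda|^2}{|1-\gamma\lambda|^2}=n-1-\frac{2\gamma\psi'(\gamma)}{\psi(\gamma)}=\frac{\sum_t(n-1-2t)(\psi_t\gamma^t-1)}{\psi(\gamma)}\le4\xi.$$
The terms on the left are nonnegative, so removing repetitions can only decrease the sum. By (2),
$$\kappa(P,\gamma)\le k/2+2\xi\le n^{1/2+1/J}+n^2/H.$$

By Lemma 4, $n^{-1}\psi(e^{w/n})\to(e^w-1)/w$ locally uniformly in $w\in\mathbb C$. Hurwitz's theorem gives zeros $w_n\to2\pi i$. For large $n$, the eigenvalue $\lambda=e^{-w_n/n}$ satisfies $|1-\gamma\lambda|\le7/n+1/H\le8/n$. An operator norm is at least the spectral radius, so $\tau(P,\gamma)\ge n/8$. $\blacksquare$

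## 5. Upper Bounds on the Ergodicity Coefficient

It suffices to prove Theorem 3 for $\gamma<1$, because $\tau$ and $\kappa$ are continuous at $\gamma=1$. Following Dai and Gluzman (2021), we absorb the discount into the chain by setting
$$G=\gamma P+(1-\gamma)\mathbf 1\mathbf 1^\top/n.$$
This matrix is positive, and $G^\top=\gamma P^\top$ on $Z$. The non-unit roots of its minimal polynomial are $z_j=\gamma\lambda_j$, which we simply call *the roots*.

Let $d$ be the stationary distribution of $G$. Then $G$ is a contraction on complex $L^2(d)$, and $\prod_j(G-z_j)$ vanishes on the mean-zero subspace $L^2_0(d)$. For $|\zeta|=1$ define
$$\sigma(\zeta)=\sum_{j=1}^k\frac{1-|z_j|^2}{|\zeta-z_j|^2},\qquad \Delta(\zeta)=\min_j|\zeta-z_j|,\qquad R(\zeta)=\sigma(\zeta)+\frac1{\Delta(\zeta)}.$$
By (2), $\sigma(1)\le2\kappa$.

The first lemma uses the Blaschke product of the minimal polynomial, as in Nikolski (2006), Zarouf (2009) and Szehr (2014). We need two classical facts about a function $h$ analytic near the closed unit disc.

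- *Von Neumann's inequality:* $\|h(X)\|\le\max_{|z|\le1}|h(z)|$ for every Hilbert space contraction $X$.
- *Hardy's inequality:* the Taylor coefficients of $h$ have absolute sum at most $|h(0)|+\frac12\int_{|z|=1}|h'(z)|\,|dz|$.

**Lemma 5.** *For $|\zeta|=1$, the norm of $(\zeta-G)^{-1}$ on $L^2_0(d)$ is at most $4R(\zeta)$. Moreover, $\tau(P,\gamma)\le CR(1)\log(k+1)$.*

**Proof of Lemma 5.** Write $R=R(\zeta)$. Let $B=\prod_jB_j$, where $B_j(z)=(z-z_j)/(1-\bar z_jz)$. If $|z-\zeta|\le1/(2R)$, then $|1-\bar z_jz|\ge|\zeta-z_j|/2$, so
$$\left|\frac{B_j(z)}{B_j(\zeta)}-1\right|=\frac{(1-|z_j|^2)|z-\zeta|}{|1-\bar z_jz|\,|\zeta-z_j|}\le2|z-\zeta|\frac{1-|z_j|^2}{|\zeta-z_j|^2}.$$
Multiplying the factors gives $|B(z)/B(\zeta)-1|\le e^{2R|z-\zeta|}-1\le4R|z-\zeta|$. Thus
$$f(z)=\frac{1-B(z)/B(\zeta)}{\zeta-z}$$
is analytic and bounded by $4R$ on this small disc. The same bound holds on the rest of the closed unit disc, where $|B|\le1$. On $L^2_0(d)$ we have $B(G)=0$, so $f(G)=(\zeta-G)^{-1}$. Von Neumann's inequality proves the first claim.

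Now take $\zeta=1$ and $p=\lceil\log_2(k+1)\rceil$, and define
$$g(z)=\big(1+8R(1-z)\big)^{-p},\qquad h(z)=\frac{1-g(z)}{1-z}+g(z)f(z).$$
Then $(1-z)h=1-gB/B(1)$, so $h(G^\top)$ inverts $I-G^\top$ on $Z$. As $G^\top$ is an $\ell_1$ contraction, $\tau$ is at most the absolute sum of the Taylor coefficients of $h$.

The function $g$ is a probability generating function. The first summand of $h$ therefore has nonnegative coefficients, with sum $g'(1)=8Rp$. For the second summand we use Hardy's inequality, the bound $|g(0)f(0)|\le4R$, and three estimates on the unit circle.

- The base of the power defining $g$ maps the unit circle once onto a circle of diameter less than $1$ in the closed unit disc. Hence $\int|g'||f|\le4\pi pR$.
- On the arc $|z-1|\le1/(4R)$, Cauchy's estimate gives $|f'|\le16R^2$. This arc contributes $O(R)$ to $\int|g||f'|$.
- Off this arc, $|g|\le2^{-p}\le1/k$ and $|f'|\le4R|B'|+2|1-z|^{-2}$. Since $\int|B'|=2\pi k$, the contribution is again $O(R)$.

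The total is $O(Rp)$. $\blacksquare$

It remains to keep the roots away from $1$. The argument is a quantitative version of Frobenius's theorem that the unimodular eigenvalues of an irreducible chain form a group.

**Lemma 6.** $1/\Delta(1)\le Ck\kappa$.

**Proof of Lemma 6.** Write $\Delta=\Delta(1)$, and put $\alpha=10^{-10}$ and $y_0=\alpha^3/(1600\kappa)$. We may assume $\Delta\le y_0/2$, since otherwise the claim holds. Then $\sigma(1)\le\alpha/\Delta$. By Lemma 5, $(I-G)^{-1}$ has norm at most $8/\Delta$ on $L^2_0(d)$.

Call a root *persistent* if $1-|z_j|\le\alpha\Delta$. Let $\Gamma\subset\mathbb R$ consist of $2\pi\mathbb Z$ and all arguments of persistent roots. This set is symmetric and has at most $k+1$ points per period. A root nearest to $1$ satisfies $1-|z_j|\le\sigma(1)\Delta^2\le\alpha\Delta$, so it is persistent. Hence $\pm\omega\in\Gamma$ for some $\omega\in[\Delta/2,2\Delta]$.

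We will use the following elementary bound, valid for $|z|\le1$ with argument $\varphi$:
$$|e^{ix}-z|\ge\tfrac12|e^{ix}-e^{i\varphi}|\ge\operatorname{dist}(x-\varphi,2\pi\mathbb Z)/\pi. \tag{9}$$

*Step 1: persistent roots have unimodular approximate eigenfunctions.* Let $(X_t)$ be the stationary chain with matrix $G$, and let $\ell=\lceil10^4/\Delta\rceil$. We claim that for each $\theta\in\Gamma$ there is a function $g$ with $|g|\equiv1$ and
$$\|g(X_t)-e^{it\theta}g(X_0)\|_2\le0.02\qquad(0\le t\le\ell). \tag{10}$$
For $\theta\in2\pi\mathbb Z$, take $g=1$. Otherwise let $Gf=zf$ and $\|f\|_2=1$, where $z$ is persistent with argument $\theta$. Then
$$\|f(X_t)-e^{it\theta}f(X_0)\|_2^2=2-2|z|^t\le2\ell\alpha\Delta\le0.002^2.$$
Taking moduli and conditioning on $X_0$, we see that $u=|f|-\mathbb E_d|f|$ satisfies $\|G^tu-u\|_2\le0.002$. On the other hand,
$$\Big\|\frac1\ell\sum_{t<\ell}G^tu\Big\|_2=\frac1\ell\big\|(I-G^\ell)(I-G)^{-1}u\big\|_2\le\frac{16}{\ell\Delta}\le0.002.$$
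So $\|u\|_2\le0.004$. Since $\|f\|_2=1$, this gives $\||f|-1\|_2\le0.008$. The function $g=f/|f|$, set to $1$ where $f=0$, is within $0.008$ of $f$ and therefore satisfies (10).

*Step 2: sums of frequencies.* Let $\theta$ be a sum of four elements of $\Gamma$ with $\operatorname{dist}(\theta,\Gamma)>\Delta/4$, and put $\zeta=e^{i\theta}$. We claim that
$$\Delta(\zeta)\ge\alpha\Delta,\qquad \sigma(\zeta)\ge\alpha/\Delta. \tag{11}$$
By (9), persistent roots and the point $1$ are at distance at least $\Delta/13$ from $\zeta$. All other roots are at distance at least $\alpha\Delta$ from the unit circle. This proves the first inequality.

Let $g$ be the product of the four functions from Step 1. They are unimodular, so their errors add, and $\|G^tg-\zeta^tg\|_2\le0.08$ for $t\le\ell$. Therefore
$$\frac12\le\Big\|\frac1\ell\sum_{t<\ell}\zeta^{-t}G^tg\Big\|_2\le\frac2\ell\,\|(\zeta-G)^{-1}\|_{L^2(d)}.$$
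The resolvent thus has norm at least $2500/\Delta$. On the constants its norm is at most $13/\Delta$, so its norm is attained on their orthogonal complement $L^2_0(d)$. Lemma 5 now gives $R(\zeta)\ge625/\Delta$.

Either $\sigma(\zeta)\ge1/\Delta$, or some root lies within $\Delta/624$ of $\zeta$. Such a root is not persistent, so its term in $\sigma(\zeta)$ is at least $\alpha/\Delta$. This proves (11).

*Step 3: exceptional frequencies are rare.* Define
$$\bar\sigma(x)=\sum_j\frac{1-|z_j|^2}{|e^{ix}-z_j|^2+\Delta^2},$$
$$\mathcal N=\{x:\operatorname{dist}(x,\Gamma)\le\omega\},\qquad \mathcal E=\{x:\bar\sigma(x)\ge\alpha^3/(5\Delta)\}.$$
We first show that
$$\mathcal N+\mathcal N\subseteq\mathcal N\cup\mathcal E. \tag{12}$$
A point $x\in\mathcal N+\mathcal N$ lies within $2\omega$ of $\Gamma+\Gamma$. Since $0,\pm\omega\in\Gamma$, it lies within $\omega/2\le\Delta$ of a sum $\theta$ of four elements of $\Gamma$. If $x\notin\mathcal N$, then $\operatorname{dist}(\theta,\Gamma)>\omega/2\ge\Delta/4$, and (11) applies. It gives $|e^{ix}-z_j|^2+\Delta^2\le5\alpha^{-2}|\zeta-z_j|^2$ for all $j$. Hence $\bar\sigma(x)\ge\alpha^2\sigma(\zeta)/5$, and $x\in\mathcal E$.

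Next we bound the Lebesgue measure of $\mathcal E\cap[0,y]$ for $\omega\le y\le y_0$. Let $w_j$ be the $j$th term of $\sigma(1)$. A root with $|1-z_j|>2y$ contributes at most $4yw_j\le8y^2w_j/\Delta$ to $\int_0^y\bar\sigma$. Any other root has $1-|z_j|^2\le4y^2w_j$, and by (9) it contributes at most
$$4y^2w_j\int_{\mathbb R}\frac{dx}{x^2/\pi^2+\Delta^2}\le\frac{40y^2w_j}\Delta.$$
So $\int_0^y\bar\sigma\le80\kappa y^2/\Delta$, and Markov's inequality gives
$$|\mathcal E\cap[0,y]|\le400\kappa y^2/\alpha^3\le y/4. \tag{13}$$

*Step 4: counting.* Suppose that $[0,y]\subseteq\mathcal N\cup\mathcal E$ for some $y\in[\omega,y_0]$. This holds for $y=\omega$. Let $x\in[y,5y/4]$. The interval $[x-y,y]$ has length at least $3y/4$. By (13), its points $x'$ with $x'\notin\mathcal N$ or $x-x'\notin\mathcal N$ have measure at most $y/2$. Hence $x\in\mathcal N+\mathcal N$, and (12) extends the inclusion to $[0,5y/4]$.

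Iterating gives $[0,y_0]\subseteq\mathcal N\cup\mathcal E$. By (13) again,
$$\tfrac34y_0\le|\mathcal N\cap[0,y_0]|\le2\omega(k+1)\le8k\Delta.$$
Since $y_0$ is an absolute constant divided by $\kappa$, the lemma follows. $\blacksquare$

**Proof of Theorem 3.** If $\kappa\ge H$, the bound follows from $\tau\le H$. Suppose that $\kappa<H$. Every root satisfies $1-|z_j|^2\ge1/H$, so
$$2\kappa\ge\sigma(1)\ge\frac1{H\Delta(1)^2}.$$
Combining this with Lemma 6, we get
$$R(1)\le2\kappa+\min\{\sqrt{2H\kappa},\,Ck\kappa\}=O\big(\min\{\sqrt{H\kappa},\,k\kappa\}\big).$$
Lemma 5 completes the proof. $\blacksquare$

## 6. Interpretation of $\kappa(P,\gamma)$

Theorem 1 separates three ranges of the discount factor. Up to subpolynomial factors, the best coefficient is as follows.

| Horizon | Best coefficient |
|---|---|
| $H\le K$ | $H$ |
| $K\le H\le K^3$ | $\sqrt{HK}$ |
| $H\ge K^3$ | $K^2$ |

In the first range, knowing $K$ does not improve the exponent in the bound of Achiam et al. (2017). The coefficient stops growing with the horizon only when $H$ reaches about $K^3$.

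Theorem 3 does not involve the number of states. For example, if $P(y|x,a)=\sum_{j=1}^m\phi_j(x,a)\psi_j(y)$, every $P^\pi$ has rank at most $m$, so $k\le m$. Theorem 2 shows that, for general chains, the factor $k$ in Theorem 3 cannot be replaced by a smaller power of $k$.

The polynomial loss requires non-real eigenvalues. If the spectrum is real, as it is for reversible chains, then $1/\Delta(1)\le\kappa$, and Lemma 5 gives $\tau\le C\kappa\log(k+1)$.

Finally, the repetitions that remain in the minimal polynomial cannot be removed. A deterministic path into an absorbing state has only the eigenvalues $0$ and $1$, yet $\tau(P,1)=n-1$.
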